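# PAC-Bayesian Generalization Bound for Multi-class Learning with an Effective Number of Loss Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-class PAC-Bayes theorem of Benabbou and Lang charges every posterior for all $s$ loss categories. We replace $s$ by an effective number of categories, which is small when the classifiers of the posterior spread their errors. Our first bound has explicit constants and contains the sharpest published form of the theorem as a special case. Our main bound has order $d+(KL+1)\ln s+\ln(1/\delta)$ for balanced posteriors, where $d\le s-1$ is the $\chi^2$-information between an example and its loss category. For such posteriors the explicit dependence on $s$ drops from linear to logarithmic, and neither $d$ nor the factor $\ln s$ can be improved beyond constants. We also give a bound computable from the sample, which leads to a convex program for the Gibbs risk.

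## 1 Introduction

PAC-Bayes bounds originate with McAllester (1999), and their relative entropy form was developed by Seeger (2002) and Maurer (2004). For multi-class learning, Morvant et al. (2012) control the operator norm of the confusion matrix. Benabbou and Lang (2017) control the whole distribution of a valued loss, and Adams et al. (2024) give the best constant we know for that statement. The multinomial inequalities of Agrawal (2020) and Guo and Richardson (2021) can be inserted in the same proof to remove its logarithm of the sample size. All these relative entropy bounds treat one classifier at a time, so they miss the noise reduction due to averaging over the posterior. This paper quantifies that reduction.

The examples $z_j=(x_j,y_j)$, $1\le j\le n$, are i.i.d. A classifier $h\in H$ puts an example $z$ in a loss category $\ell_h(z)\in\{1,\dots,s\}$, where $s\ge3$, and category $i$ costs $q_i$. The categories may be the distinct loss values or the cells of the confusion matrix. Let $p_i(h)$ be the probability of category $i$ and $K_i(h)$ its count in the sample. Fix a prior $P$ and write $KL(Q)=KL(Q\|P)$. For a posterior $Q$ define
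$$W_i^Q(z)=Q\{h:\ell_h(z)=i\},\qquad \tilde\kappa(Q)=\frac1n\sum_{j}W^Q(z_j),\qquad \bar p(Q)=E_zW^Q(z).$$
The Gibbs risk is $q^T\bar p(Q)$. The quantity to be bounded is
$$\Delta(Q)=n\,kl(\tilde\kappa(Q)\|\bar p(Q)),\qquad kl(a\|b)=\sum_i a_i\ln\frac{a_i}{b_i}.$$

Theorem 1 of Benabbou and Lang states that, with probability at least $1-\delta$, every $Q$ satisfies
$$\Delta(Q)\le KL(Q)+\ln\binom{n+s-1}{s-1}+\ln\frac1\delta. \tag{1}$$
Adams et al. replace the binomial coefficient by $\eta(n,s)$, the mean of $e^{n\,kl}$ for a multinomial sample with $s$ categories. For fixed $s$, $\ln\eta(n,s)\sim\frac{s-1}2\ln n$.

A bound that depends on $Q$ only through $KL(Q)$ must be at least of order $s$ for large $n$ (see Theorem 3(a)). We therefore introduce the *effective number of categories*
$$d(Q)=\sum_i\frac{\mathrm{Var}_z\,W_i^Q(z)}{\bar p_i(Q)}=\sum_i\frac{E_z[W_i^Q(z)^2]}{\bar p_i(Q)}-1 .$$
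We have $1+d(Q)\le\sum_i\sup_zW_i^Q(z)\le s$. For example, take the $s=c^2$ cells of a confusion matrix on $c$ classes. If no wrong label ever receives more than a fraction $a/c$ of the posterior vote, then $d(Q)\le(1+a)\sqrt s$.

Section 2 extends (1) with explicit constants. Section 3 proves the main result, Theorem 2, and matching lower bounds. Section 4 treats estimation from the sample.

Throughout, $\delta\in(0,1)$ and $C$ denotes universal constants. We assume that $\ell$ is jointly measurable and that the $\sigma$-field of $H$ is countably generated, so the suprema below reduce to countable ones. Only posteriors with $KL(Q)<\infty$ matter. Almost surely, their categories of probability zero are empty, and we omit such categories from all sums and maxima.

## 2 PAC-Bayes Generalization Bound with an Effective Number of Categories

We use the Donsker–Varadhan change of measure
$$E_Qf\le KL(Q\|P)+\ln E_Pe^f. \tag{2}$$
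For $\beta\in(0,1]$ and real $d\ge0$, define
$$G_n(\beta,d)=\sum_{j=0}^n\binom nj\Big(\frac\beta n\Big)^j d(d+1)\cdots(d+j-1).$$
This function increases with $d$, and $G_n(\beta,d)\le(1-\beta)^{-d}$ for $\beta<1$. For a single classifier, the next lemma is the inequality of Guo and Richardson (2021). Its first step is adapted from their proof and Agrawal's.

**Lemma 1:** *For each $Q$ that does not depend on the sample, $Ee^{\beta\Delta(Q)}\le G_n(\beta,d(Q))$.*

***Proof:*** Drop $Q$ from the notation. Put $\psi_i=(W_i-\bar p_i)/\sqrt{\bar p_i}$ and $\Sigma=E\psi\psi^T$, so that $E\psi=0$ and $\mathrm{tr}\,\Sigma=d$. Since $(\sum_ia_iW_i/\sqrt{\bar p_i})^2\le\sum_ia_i^2W_i/\bar p_i$, we have $0\preceq\Sigma\preceq I$.

Write $\Delta=\sum_j\sum_iW_i(z_j)\ln(\tilde\kappa_i/\bar p_i)$. Concavity of the logarithm gives
$$e^{\beta\Delta}\le\prod_j\Big(1-\beta+\beta\sum_iW_i(z_j)\frac{\tilde\kappa_i}{\bar p_i}\Big)=\prod_j\Big(1+\frac\beta n\sum_l\langle\psi(z_j),\psi(z_l)\rangle\Big).$$
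The right side is the sum, over sets $J\subseteq\{1,\dots,n\}$ and maps $f:J\to\{1,\dots,n\}$, of
$$(\beta/n)^{|J|}\prod_{j\in J}\langle\psi(z_j),\psi(z_{f(j)})\rangle .$$
If some $j\in J$ is not in $f(J)$, then $\psi(z_j)$ occurs once and the term has mean zero. Only permutations of $J$ remain. A cycle of length $r$ contributes the factor $\mathrm{tr}\,\Sigma^r\in[0,d]$ to the mean. Finally, the sum of $d^{\#\text{cycles}}$ over the permutations of $J$ is $d(d+1)\cdots(d+|J|-1)$. ∎

We apply this lemma to ensembles drawn from the posterior. Product posteriors were used by Lacasse et al. (2006) to study majority votes. Identify $\mathbf h=(h_1,\dots,h_t)$ with the uniform distribution on its entries, and put $d_t(Q)=E_{\mathbf h\sim Q^t}\,d(\mathbf h)$. Then $d_t(Q)\le s-1$, and $d_t(Q)\to d(Q)$ as $t\to\infty$ by the law of large numbers.

**Theorem 1:** *Fix an integer $t\ge1$ and $\beta\in(0,1]$. With probability at least $1-\delta$, for all $Q$,*
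$$\beta\,\Delta(Q)\le t\,KL(Q)+E_{\mathbf h\sim Q^t}\ln G_n(\beta,d(\mathbf h))+\ln\frac1\delta. \tag{3}$$
*For $\beta<1$ the middle term is at most $d_t(Q)\ln\frac1{1-\beta}$.*

***Proof:*** Joint convexity of $kl$ gives $\Delta(Q)\le E_{Q^t}\Delta(\mathbf h)$. Apply (2) to $Q^t$, $P^t$ and $f(\mathbf h)=\beta\Delta(\mathbf h)-\ln G_n(\beta,d(\mathbf h))$. By Lemma 1 and Markov's inequality, $E_{P^t}e^f\le1/\delta$ with probability at least $1-\delta$. ∎

For $\beta=1$ and a single classifier, every step of Lemma 1 is an equality, so $G_n(1,s-1)=\eta(n,s)$. Thus (3) with $t=\beta=1$ implies the bound of Adams et al., and hence (1).

The gain comes from $t>1$. Suppose that $p(h)$ is the same for $Q$-almost every $h$. Since $E_{Q^t}(W_i^{\mathbf h})^2\le(W_i^Q)^2+W_i^Q/t$, we get $d_t(Q)\le d(Q)+s/t$. Take $\beta=1/2$, a union bound over $t\le s$, and $t=\lceil\sqrt{s/(KL(Q)+1)}\rceil$. With probability at least $1-\delta$, all such posteriors satisfy
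$$\Delta(Q)\le1.4\,d(Q)+2KL(Q)+3.4\sqrt{s(KL(Q)+1)}+2\ln\frac s\delta .$$

## 3 Logarithmic PAC-Bayes Generalization Bound for Balanced Posteriors

We now reduce the dependence on $s$ to a logarithm. Define the *imbalance* of a posterior by
$$\rho(Q)=\max_i\frac{\max\{\operatorname{ess\,sup}_{h\sim Q}p_i(h),\ (\ln s)/n\}}{\bar p_i(Q)}\ \ge1 .$$
We call $Q$ *balanced* when $\rho(Q)$ is bounded by a constant. Its classifiers then use no category much more often than the Gibbs classifier does, and each expected count is at least of order $\ln s$. The vector $\bar p(Q)$ need not be uniform or known in advance.

Let $\varepsilon$ be a vector of independent uniform signs. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. We use the following known facts.

- **(F1)** If $Q(E)\ge\frac12$, then $P(E)\ge\frac14e^{-2KL(Q\|P)}$. This is (2) with $f=-1_E\ln P(E)$.
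- **(F2)** If $P^*$ minimizes $KL(\cdot\|P)$ on a convex set containing $Q$, then $KL(Q\|P^*)\le KL(Q\|P)-KL(P^*\|P)$ (Csiszár, 1975).
- **(F3)** The Schatten norm of order $r\ge2$ satisfies $E\|\sum_a\varepsilon_aM_a\|_r^2\le(r-1)\sum_a\|M_a\|_r^2$ (Ball et al., 1994).
- **(F4)** If $F$ is convex and $a$-Lipschitz, then $\Pr(F(\varepsilon)>EF+v)\le e^{-v^2/(8a^2)}$ for $v>0$ (Boucheron et al., 2013, Theorem 6.10).
- **(F5)** Let $Z=\sup_f\sum_j(f(z_j)-Ef)$ over a countable class with $|f|\le1$ and $nEf^2\le R$. Then $Z\le2EZ+\sqrt{2R\tau}+3\tau$ with probability at least $1-e^{-\tau}$ (Bousquet, 2002).

The key step is a matrix inequality. Krahmer et al. (2014) bound suprema of $|A\varepsilon|$ by chaining in operator norm. Our proof approximates matrices by Maurey's sampling method (Pisier, 1981). Its telescoping step is adapted from Talagrand's treatment of ellipsoids (2014) and from van Handel (2018).

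**Lemma 2:** *Let $P$ be a distribution on finitely many $s\times n$ matrices of operator norm at most $1$, and let $A_Q$ denote the mean of a distribution $Q\ll P$. For $k\ge1$ put $\mathcal A=\{A_Q:KL(Q\|P)\le k\}$. Then*
$$E\sup_{A\in\mathcal A}\big(|A\varepsilon|^2-C\|A\|_F^2\big)\le Ck\ln s .$$

***Proof:*** Put $\sigma_l=2^{-l}$, $t_l=\lceil16e\,4^l\ln s\rceil$ and $L=\lceil\log_4s\rceil$.

*Step 1: sampling.* Let $B$ be the average of $t$ independent draws from $Q$. For $r=2\ln s$, each draw has $\|M\|_r^2\le s^{2/r}=e$. Symmetrization and (F3) give $E\|B-A_Q\|^2\le8e(\ln s)/t$. For $t=t_l$, it follows that $\|B-A_Q\|\le\sigma_l$ with probability at least $\frac12$.

*Step 2: a random approximating sequence.* We build $B_0=0,B_1,\dots,B_L$ independently of $\varepsilon$. Given $B_l$, let $P_l$ minimize $KL(\cdot\|P)$ on the compact convex set $\{Q:\|A_Q-B_l\|\le3\sigma_l\}$, with $P_l=P$ if this set is empty. Let $B_{l+1}$ be the average of $t_{l+1}$ independent draws from $P_l$.

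Fix $A\in\mathcal A$. For $l\in\mathbb Z$, let $k_l$ be the minimum of $KL(Q\|P)$ subject to $\|A_Q-A\|\le\sigma_l$, attained at $Q_l$. Then $0\le k_l\le k_{l+1}\le k$. Call $B_l$ *close* if $\|B_l-A\|\le2\sigma_l$. The matrix $B_0$ is close.

Suppose that $B_{l-1}$ is close. Then $Q_l$ belongs to the set defining $P_{l-1}$, and $\|A_{P_{l-1}}-A\|\le5\sigma_{l-1}\le\sigma_{l-4}$. So (F2) gives
$$KL(Q_l\|P_{l-1})\le k_l-k_{l-4}.$$
Apply Step 1 to $Q_l$ and (F1) to the $t_l$-fold products. The conditional probability that $B_l$ is close is then at least $e^{-c_l}$, where $c_l=2t_l(k_l-k_{l-4})+2$. The differences telescope, so
$$\sum_{l=1}^L\sigma_l^2(c_1+\dots+c_l)\le\frac43\sum_{l=1}^L\sigma_l^2c_l\le Ck\ln s. \tag{4}$$

*Step 3: an orthogonal decomposition.* Put $V_0=\{0\}$ and $V_L=\mathbb R^s$. For $0<l<L$, let $V_l$ be spanned by $V_{l-1}$ and the left singular vectors of $B_l$ with singular value above $3\sigma_l$. The spaces $D_l=V_l\cap V_{l-1}^\perp$, of dimensions $r_l$, decompose $\mathbb R^s$ orthogonally.

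Suppose that all $B_l$ are close. A unit vector $\lambda\in D_l$ has $|B_{l-1}^T\lambda|\le3\sigma_{l-1}$. For $l<L$, Weyl's inequality shows that $A$ has at least $r_l$ singular values above $\sigma_l$. Therefore
$$|A^T\lambda|\le10\sigma_l\ \text{ for unit }\lambda\in D_l,\qquad\sum_{l=1}^L\sigma_l^2r_l\le\frac43\|A\|_F^2+1. \tag{5}$$

*Step 4: concentration.* For a unit vector $\lambda$, put
$$F_{l,\lambda}(\varepsilon)=\sup\{\lambda^TA'\varepsilon:\ A'\in\mathcal A\cup\{0\},\ |A'^T\lambda|\le10\sigma_l\}.$$
By (2), $\theta F_{l,\lambda}\le k+\ln(1+E_{M\sim P}e^{\theta\lambda^TM\varepsilon})$ for $\theta>0$. Hence $\theta EF_{l,\lambda}\le k+\ln2+\theta^2/2$, which gives $EF_{l,\lambda}\le2\sqrt k$. The function $F_{l,\lambda}$ is convex and $10\sigma_l$-Lipschitz. By (F4),
$$T_{l,\lambda}=\frac{(F_{l,\lambda}-2\sqrt k)_+^2}{1600\,\sigma_l^2}\quad\text{satisfies}\quad Ee^{T_{l,\lambda}}\le2 .$$

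Choose a $\frac12$-net $\mathcal N_l$ of the unit sphere of $D_l$ with at most $5^{r_l}$ points. Put $U_l=5^{-r_l}\max_{\lambda\in\mathcal N_l}e^{T_{l,\lambda}}$, with $U_l=1$ if $r_l=0$. This variable depends only on $\varepsilon$ and $B_1,\dots,B_l$. Its mean $\bar U_l(\varepsilon)$ over $B_1,\dots,B_l$ does not depend on $A$, and $E\bar U_l\le2$.

If all $B_l$ are close, then by (5) the projection of $A\varepsilon$ on a nonzero $D_l$ has length at most $2\max_{\lambda\in\mathcal N_l}F_{l,\lambda}$. Summing the squares gives
$$|A\varepsilon|^2\le32kL+12800\sum_l\sigma_l^2(r_l\ln5+\ln U_l).$$
Average this inequality over the sequence in which each $B_l$ in turn is conditioned to be close. The law of its first $l$ terms has density at most $e^{c_1+\dots+c_l}$ with respect to the original law. By Jensen's inequality, the average of $\ln U_l$ is at most $c_1+\dots+c_l+\ln\bar U_l$. With (4) and (5) we obtain, for all $A\in\mathcal A$ and all $\varepsilon$,
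$$|A\varepsilon|^2\le C\|A\|_F^2+Ck\ln s+12800\sum_l\sigma_l^2\ln\bar U_l(\varepsilon).$$
Since $E\ln\bar U_l\le\ln2$, the lemma follows. ∎

From now on, write $N=n\tilde\kappa(Q)$ and $\mu=n\bar p(Q)$. Then $\Delta(Q)=\sum_i\phi(N_i,\mu_i)$, where $\phi(a,b)=a\ln(a/b)-a+b$. We first treat posteriors whose vector $\mu$ is known up to a constant factor. Inequalities between vectors are coordinatewise.

**Lemma 3:** *Fix $\rho,k,u\ge1$, $\tau>0$ and $\nu\in\mathbb R_+^s$, with $\rho\nu_i\ge\ln s$ whenever $\nu_i>0$. Let $\mathcal Q$ be the set of posteriors carried by $H_\nu=\{h:np(h)\le\rho\nu\}$ such that*
$$KL(Q)\le k,\qquad1+d(Q)\le u,\qquad\mu\le\nu\le8\mu .$$
*Put $R=u+\rho k\ln s+\tau$. With probability at least $1-2e^{-\tau}$, all $Q\in\mathcal Q$ satisfy $\Delta(Q)\le C\ln(e\rho)R$.*

***Proof:*** Put $m=\rho\nu$ and omit the categories with $\nu_i=0$.

*Step 1: overfull categories.* Let $\gamma_i(a)=\phi(a,em_i)$ for $a\ge em_i$, and $\gamma_i(a)=0$ otherwise. This function is convex and nondecreasing, and
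$$\gamma_i(a)\ge a\big(\ln(a/m_i)-2\big)\qquad(a\ge0). \tag{6}$$
For $h\in H_\nu$ and $a\ge em_i$, Chernoff's bound gives
$$\Pr(K_i(h)\ge a)\le e^{-\phi(a,m_i)}\le e^{-\gamma_i(a)-m_i}\le e^{-\gamma_i(a)}/s .$$
Integrating the tail gives $Ee^{\gamma_i(K_i(h))/2}\le1+1/s$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the mean of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the means. Thus $\Gamma(h)=\sum_i\gamma_i(K_i(h))$ satisfies $Ee^{\Gamma(h)/2}\le e$. By (2),
$$\Gamma^*:=\sup_{Q\in\mathcal Q}E_Q\Gamma\le2k+2\ln E_P\big[1_{H_\nu}e^{\Gamma/2}\big].$$
Hence $E\Gamma^*\le2R$, and $\Gamma^*\le2R$ with probability at least $1-e^{-\tau}$.

*Step 2: bounded linear statistics.* Let $Z$ be the supremum of $\sum_i\lambda_i(N_i-\mu_i)$ over $Q\in\mathcal Q$ and over $\lambda\in[-1,1]^s$ with $\sum_i\nu_i\lambda_i^2\le R$. The corresponding functions $f=\sum_i\lambda_iW_i^Q$ satisfy $|f|\le1$ and $nEf^2\le\sum_i\mu_i\lambda_i^2\le R$. By symmetrization, $EZ\le2E\sup_f\sum_j\varepsilon_jf(z_j)$.

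Given the sample, define
$$M_h(i,j)=\frac{1\{\ell_h(z_j)=i,\ K_i(h)\le e^3m_i\}}{\sqrt{e^3m_i}},\qquad A_Q=E_{h\sim Q}M_h .$$
The rows of $M_h$ have disjoint supports and length at most $1$, so $\|M_h\|\le1$. By (6), the categories with $K_i(h)>e^3m_i$ contain at most $\Gamma(h)$ examples in total. Cauchy–Schwarz therefore gives
$$\sum_j\varepsilon_jf(z_j)\le\sqrt{e^3\rho R}\,|A_Q\varepsilon|+\Gamma^*. \tag{7}$$

Next, $\|A_Q\|_F^2\le E_{(h,h')\sim Q^2}\sum_j\xi_{h,h'}(z_j)$, where
$$\xi_{h,h'}(z)=\sum_i\frac{1\{\ell_h(z)=\ell_{h'}(z)=i\}}{m_i}\in[0,1].$$
We have $E_ze^{\xi}\le e^{2E_z\xi}$ and $nE_{Q^2}E_z\xi\le u/\rho$. Applying (2) on $H^2$ to $\sum_j\xi(z_j)-2nE_z\xi$ yields
$$E\sup_{Q\in\mathcal Q}\|A_Q\|_F^2\le2u/\rho+2k .$$
The map $h\mapsto M_h$ takes finitely many values and cannot increase relative entropy. Lemma 2, applied conditionally on the sample, gives $E\sup_{\mathcal Q}|A_Q\varepsilon|^2\le CR/\rho$. By (7), $EZ\le CR$. By (F5), $Z\le CR$ with probability at least $1-e^{-\tau}$.

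*Step 3: return to the relative entropy.* Suppose that $\Gamma^*\le2R$ and $Z\le CR$, and take $Q\in\mathcal Q$. Put $y=N-\mu$, and let $\lambda_i$ be $y_i/\nu_i$ clipped to $[-1,1]$. Then
$$X:=\sum_i\lambda_iy_i=\sum_i\min\{y_i^2/\nu_i,\,|y_i|\}\ge\sum_i\nu_i\lambda_i^2 .$$
If $X>R$, the vector $\sqrt{R/X}\,\lambda$ is admissible in $Z$, so $\sqrt{RX}\le CR$. In every case $X\le CR$.

If $|y_i|\le\nu_i$, then $\phi(N_i,\mu_i)\le y_i^2/\mu_i\le8y_i^2/\nu_i$. Otherwise $y_i>\nu_i\ge\mu_i$, so $N_i\le2y_i$, and (6) gives
$$\phi(N_i,\mu_i)\le N_i\ln\frac{8\rho N_i}{m_i}\le\gamma_i(N_i)+2y_i\ln(8e^2\rho).$$
By convexity, $\sum_i\gamma_i(N_i)\le\Gamma^*$. Hence $\Delta(Q)\le\Gamma^*+2\ln(8e^2\rho)X\le C\ln(e\rho)R$. ∎

It remains to let $\nu$ depend on the posterior. We do so by estimating it from a few classifiers drawn from $Q$.

**Theorem 2:** *There is a universal constant $C$ such that, for all $n$, $s$, $H$, $P$ and every data distribution, with probability at least $1-\delta$, for all $Q$,*
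$$kl(\tilde\kappa(Q)\|\bar p(Q))\le\frac{C\ln(e\rho(Q))}{n}\Big[d(Q)+\rho(Q)\big(KL(Q)+1\big)\ln s+\ln\frac1\delta\Big]. \tag{8}$$

***Proof:*** For integers $\rho,k,u\ge1$, put
$$t=\lceil8\rho\ln(4s)\rceil,\qquad\tau=2tk+\ln\frac{40(\rho ku)^2}{\delta}.$$
For $\mathbf h\in H^t$, let $\nu(\mathbf h)$ be the vector $2n\bar p(\mathbf h)$ with each nonzero coordinate rounded up to an integer power of $2$. Call $\mathbf h$ *bad* if $\nu(\mathbf h)$ meets the hypothesis of Lemma 3 but the sample lies outside the event provided by that lemma.

The expected $P^t$-measure of the bad set is at most $2e^{-\tau}$. By Markov's inequality, this measure is less than $\frac14e^{-2tk}$ except with probability $\delta/(5(\rho ku)^2)$. Since $(\pi^2/6)^3<5$, this holds for all triples $(\rho,k,u)$ at once with probability at least $1-\delta$.

On this event, take any $Q$ and set $\rho=\lceil\rho(Q)\rceil$, $k=\lfloor KL(Q)\rfloor+1$ and $u=\lceil1+d(Q)\rceil$. Under $Q$, the variable $p_i(h)/(\rho\bar p_i(Q))$ lies in $[0,1]$ and has mean $1/\rho$. By Chernoff's bound, the set
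$$\{\mathbf h:\ \tfrac12\bar p(Q)\le\bar p(\mathbf h)\le2\bar p(Q)\}$$
has $Q^t$-measure at least $1-2se^{-t/(8\rho)}\ge\frac12$. By (F1), its $P^t$-measure is at least $\frac14e^{-2tk}$, so it contains some $\mathbf h$ that is not bad.

For $\nu=\nu(\mathbf h)$ we have $\mu\le\nu\le8\mu$. The definition of $\rho(Q)$ then shows that $\nu$ meets the hypothesis of Lemma 3 and that $Q\in\mathcal Q$. Since $R\le C(u+\rho k\ln s+\ln(1/\delta))$, inequality (8) follows. ∎

Consider a balanced posterior with $d(Q)$ and $KL(Q)$ bounded, at fixed confidence. Theorem 2 bounds $\Delta(Q)$ by $O(\ln s)$, whereas the earlier bounds are at least of order $s$ for large $n$. When $d(Q)$ or $\rho(Q)(KL(Q)+1)\ln s$ is comparable to $s$, there is no gain. Using the smaller of (3) and (8) only requires halving $\delta$.

The next theorem shows that the term $d(Q)$ is necessary for each individual posterior. It also shows that the factor $\ln s$ is necessary for $KL(Q)$ ranging from a constant up to order $\sqrt s$.

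**Theorem 3:** *(a) For each fixed $Q$ with $d(Q)>0$, in particular for $Q=P$,*
$$\liminf_{n\to\infty}\Pr\big(\Delta(Q)>d(Q)/4\big)\ge1-8/d(Q).$$
*(b) There is a universal $c>0$ with the following property. Let $s=k2^r\ge3$ with integers $k,r\ge1$. There are a learning problem and a prior such that, for all large $n$, with probability at least $\frac12$ some $Q$ satisfies*
$$\rho(Q)=1,\qquad d(Q)=2k-1,\qquad KL(Q)=k\ln2,\qquad\Delta(Q)\ge ck\ln(s/k).$$

***Proof:*** (a) By the central limit theorem and a second order expansion of $kl$, $\Delta(Q)$ converges in law to $\frac12|\Sigma^{1/2}g|^2$. Here $g$ is standard Gaussian and $\Sigma$ is the matrix of Lemma 1. The limit has mean $d(Q)/2$ and variance $\frac12\mathrm{tr}\,\Sigma^2\le d(Q)/2$. Apply Chebyshev's inequality.

(b) Let the inputs and the classes both be $\{1,\dots,k\}\times\mathbb F_2^r$. The input is uniform, the true label is constant, and each prediction has its own cost. The category is therefore the prediction. Take the classifiers $h_a(b,v)=(b,v+a_b)$, with the uniform prior on $a\in(\mathbb F_2^r)^k$. Every $p(h_a)$ is uniform, so $\rho(Q)=1$ once $n\ge s\ln s$.

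For nonzero $\omega_1,\dots,\omega_k\in\mathbb F_2^r$, let $Q_\omega$ be the prior conditioned on $\langle\omega_b,a_b\rangle=0$ for all $b$. Then $KL(Q_\omega)=k\ln2$. The value of $(b,\langle\omega_b,v\rangle)$ divides the inputs into $2k$ equal cells, and $W^{Q_\omega}(z)$ is uniform on the cell of the input. Hence $d(Q_\omega)=2k-1$, and $\Delta(Q_\omega)/n$ is the divergence of the empirical cell frequencies from the uniform ones.

Let $n_b$ count the examples with first coordinate $b$, and let $S_b(\omega_b)$ be the sum of $(-1)^{\langle\omega_b,v\rangle}$ over these examples. The chain rule and Pinsker's inequality give
$$\Delta(Q_\omega)\ge\sum_b\frac{S_b(\omega_b)^2}{2n_b}.$$
By orthogonality of characters, the $k(2^r-1)$ variables $S_b(\cdot)/\sqrt{n_b}$ converge jointly to independent standard Gaussians. For a universal $c'>0$, the largest of $2^r-1$ squared Gaussians exceeds $c'r$ with probability at least $\frac34$. By Markov's inequality, this happens for at least $k/4$ values of $b$ with probability at least $\frac23$. Choose each $\omega_b$ to maximize $|S_b|$ and note that $r=\log_2(s/k)$. ∎

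## 4 PAC-Bayes Multi-class Bound Estimation from the Sample

The quantities $d$, $d_t$ and $\rho$ depend on the unknown distribution. We now give an observable counterpart of Theorem 1, at the price of a logarithmic factor. The empirical version of $1+d(Q)$ is
$$\hat s(Q)=\sum_{i:N_i>0}\hat s_i,\qquad\hat s_i=\frac1{N_i}\sum_jW_i^Q(z_j)^2\le1 .$$
Let $\Phi(v)=v\ln(1+ns/v)$, which is concave and increasing. The proof below uses a sequential predictor of the kind familiar from universal coding (Krichevsky and Trofimov, 1981).

**Lemma 4:** *For each $Q$ that does not depend on the sample, $E\exp\big(\Delta(Q)-\Phi(\hat s(Q))\big)\le e\sqrt n$.*

***Proof:*** Order the sample uniformly at random, and write $E_o$ for the mean over orders. Let $N_i^{<j}$ be the sum of $W_i$ over the examples preceding $z_j$. Put
$$\Lambda=\frac1{n!}\prod_j\sum_iW_i(z_j)\frac{N_i^{<j}+1/s}{\bar p_i}.$$
Given the earlier examples, the factor in position $a$ has mean at most $a$. So $E\Lambda\le1$ for each order, and $E\exp(E_o\ln\Lambda)\le1$.

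Fix $i$ with $N_i>0$ and write $w_j=W_i(z_j)$. We claim that
$$E_o\sum_jw_j\ln\Big(1+\frac{w_j}{N_i^{<j}+1/s}\Big)\le\hat s_i\ln(1+sN_i). \tag{9}$$
Use the identity $\ln(1+w/v)=\int_0^\infty e^{-\theta v}(1-e^{-\theta w})\,d\theta/\theta$, and generate the order by independent uniform times. The left side of (9) becomes $\int_0^\infty e^{-\theta/s}\sum_jw_j\pi_j\,d\theta/\theta$, where
$$a_j=1-e^{-\theta w_j},\qquad\pi_j=a_j\int_0^1\prod_{l\ne j}(1-va_l)\,dv,\qquad\sum_j\pi_j=1-e^{-\theta N_i}.$$

Take $j\ne l$ with $w_j,w_l>0$. Let $\bar v$ be the mean of the density on $[0,1]$ proportional to $\prod_{r\ne j,l}(1-va_r)$. This density is nonincreasing, so $\bar v\le\frac12$. The ratio of $\pi_j/w_j$ to $\pi_l/w_l$ equals $g(w_j)/g(w_l)$, where, with $a=1-e^{-\theta w}$,
$$g(w)=\frac{a}{w(1-\bar va)}=\frac{2\tanh(\theta w/2)}w\cdot\frac{1-a/2}{1-\bar va}.$$
Both factors are nonincreasing in $w$, so $w_j$ and $\pi_j/w_j$ are oppositely ordered. Chebyshev's sum inequality with weights $w_j/N_i$ gives $\sum_jw_j\pi_j\le\hat s_i(1-e^{-\theta N_i})$. Integrating in $\theta$ proves (9).

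Comparison with an integral gives $\sum_jw_j\ln(N_i^{<j}+w_j+1/s)\ge N_i\ln N_i-N_i$. Apply Jensen's inequality to each factor of $\Lambda$ and use (9):
$$E_o\ln\Lambda\ge\Delta(Q)+n\ln n-n-\ln n!-\sum_i\hat s_i\ln(1+sN_i).$$
Since $\sum_i\hat s_iN_i\le n$, concavity bounds the last sum by $\Phi(\hat s(Q))$. The inequality $n!\le e\sqrt n\,(n/e)^n$ completes the proof. ∎

**Theorem 4:** *Put $\hat s_t(Q)=E_{\mathbf h\sim Q^t}\,\hat s(\mathbf h)$. With probability at least $1-\delta$, for all $Q$,*
$$\Delta(Q)\le\hat B(Q):=\min_{t\ge1}\Big\{t\,KL(Q)+\Phi(\hat s_t(Q))+\ln\frac{e\sqrt n\;t(t+1)}\delta\Big\}.$$

***Proof:*** Repeat the proof of Theorem 1 with $f(\mathbf h)=\Delta(\mathbf h)-\Phi(\hat s(\mathbf h))-\ln(e\sqrt n)$, using Lemma 4 and failure probability $\delta/(t(t+1))$. Then use the concavity of $\Phi$ and sum the failure probabilities over $t$. ∎

Like $\tilde\kappa(Q)$, the number $\hat s_t(Q)$ is a posterior mean of a quantity read from the sample. For $t=1$ it is the mean number of nonempty categories of a classifier drawn from $Q$.

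Larger ensembles capture the effect of averaging. Suppose that $K_i(h)\le\hat\rho N_i$ for all $i$ and $Q$-almost every $h$. By Chebyshev's inequality, $n\tilde\kappa_i(\mathbf h)<N_i/2$ with probability at most $4\hat\rho/t$. The complementary event contributes at most $2\hat s_i+2/t$ to the mean of the $i$-th term of $\hat s(\mathbf h)$. Hence
$$\hat s_t(Q)\le2\hat s(Q)+6\hat\rho s/t .$$
Up to logarithms, $\hat B(Q)$ is then at most of order $\hat s(Q)+KL(Q)+\sqrt{\hat\rho s(KL(Q)+1)}$.

Finally, we insert $\hat B(Q)$ in the mathematical program of Benabbou and Lang:
$$\max_p\ q^Tp\qquad\text{s.t.}\qquad n\,kl(\tilde\kappa(Q)\|p)\le\hat B(Q),\qquad\sum_ip_i=1,\qquad p\ge0. \tag{10}$$
The objective is linear and $kl(\tilde\kappa(Q)\|\cdot)$ is convex, so (10) is a convex program. By Theorem 4, with probability at least $1-\delta$ the vector $\bar p(Q)$ is feasible for every $Q$. The value of (10) then bounds the Gibbs risk for all posteriors and all cost vectors simultaneously.
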